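# A Short Proof of the Error Bounds for the Sparse Popularity Adjusted Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sparse Popularity Adjusted Block Model (PABM), the matrix of connection probabilities consists of rank one blocks in which some rows and columns vanish. Noroozi, Pensky and Rimal showed that the squared error of a penalized least squares estimator of this matrix is bounded by a constant multiple of the penalty at the true parameters. We give a short proof of their theorem that covers both of their penalties and their choice of constants. Its only probabilistic tools are Hoeffding's inequality and one union bound. Their bound on the clustering error then follows in a few lines, under a weaker condition.

## 1. Introduction

### 1.1 The Popularity Adjusted Block Model

Let $A\in\{0,1\}^{n\times n}$, $n\ge2$, be the symmetric adjacency matrix of a random network, with independent entries

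$$A_{i,j}\sim \mathrm{Bernoulli}\big((P_*)_{i,j}\big),\qquad 1\le i\le j\le n. \tag{1}$$

A block model describes the symmetric matrix $P_*$ through a partition of the nodes into communities $\mathcal N_1,\dots,\mathcal N_K$. In the PABM of Sengupta and Chen (2018), each node has its own level of popularity in each community. These levels form a matrix $\Lambda\in[0,1]^{n\times K}$. If $\Lambda^{(k,l)}$ is the part of column $l$ indexed by $\mathcal N_k$, then the block of $P_*$ indexed by $\mathcal N_k\times\mathcal N_l$ equals

$$P_*^{(k,l)}=\Lambda^{(k,l)}\,[\Lambda^{(l,k)}]^T. \tag{2}$$

Noroozi et al. (2021a) studied the sparse PABM, in which $\Lambda$ has an unknown support $J$. They fitted $K$, the partition, $J$ and $P_*$ together by penalized least squares. Their main result, Theorem 1, bounds the Frobenius error of this estimator with no condition on the number or the sizes of the communities.

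### 1.2 Error Bounds for Matrices with Rank One Blocks

The difficulty is that the matrices compatible with a given partition do not form a linear space, and the blocks of $P_*$ may have high rank when the partition is wrong. Noroozi et al. (2021a) split the random error into three terms, using singular vectors of the blocks of both $A$ and $P_*$. Two of these terms require a tail bound for the sum of the squared spectral norms of $K^2$ noise blocks. That bound combines the random matrix estimate of Bandeira and van Handel (2016), Talagrand's concentration inequality, and the inequality of Hsu et al. (2012) for quadratic forms.

The same scheme appears in Noroozi et al. (2021b) and Noroozi and Pensky (2020). For a bipartite model without sparsity, Jing et al. (2024) avoid concentration of Lipschitz functions, but the clustering term in their penalty is multiplied by the number of blocks. The general covering bound of Klopp et al. (2017) loses a logarithmic factor in their applications to matrices with continuous factors.

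We replace the three-term decomposition and the analysis of spectral norms with one deterministic statement, Lemma 1. It bounds the random error by a maximum of finitely many fixed linear forms. The point is to treat the whole matrix (2), rather than each of its blocks, as a rank one object. It is a bilinear function of two $n\times K$ matrices, and under a suitable norm on these matrices one net of constant radius serves all $K^2$ blocks at once. We use no result of Noroozi et al. (2021a).

The individual devices are known. Weighted union bounds over models and comparison with the point of each model nearest to the truth are standard in model selection (Birgé and Massart, 2001; Massart, 2007). Gao et al. (2015) use such a comparison for the stochastic block model, and the nearest point also occurs in the decomposition of Noroozi et al. (2021a). The net argument for a bilinear form is the usual one for the spectral norm (see Vershynin, 2012). Candès and Plan (2011) combine nets of low rank matrices with the splitting of a difference into two orthogonal low rank parts. Our contribution is to assemble these devices into Lemma 1 and to show that it suffices.

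Section 2 describes the model sets and the estimator. Section 3 gives the penalties and the error bounds, and compares them with the original statements. All proofs are in Appendix A.

## 2. Estimation and Clustering in the Sparse PABM

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and spectral norms, and $\langle X,Y\rangle=\mathrm{Tr}(X^TY)$.

For $1\le K\le n$, let $\mathcal M_{n,K}$ be the set of membership matrices $Z\in\{0,1\}^{n\times K}$ of partitions into $K$ nonempty communities, so that $|\mathcal M_{n,K}|\le K^n$. Given $Z$, put $n_k=|\mathcal N_k|$. For an $n\times n$ matrix $Q$, the block indexed by $\mathcal N_k\times\mathcal N_l$ is $Q^{(k,l)}=Q^{(k,l)}(Z)$. For an $n\times K$ matrix $U$, the part of column $l$ indexed by $\mathcal N_k$ is $U^{(k,l)}$. A star marks a true quantity.

Let $h(j,N)=j\ln(Ne/j)$, with $h(0,N)=0$. On $0\le j\le N$, this function increases in $j$ and satisfies $h(j,N)\ge j$ and $\binom Nj\le e^{h(j,N)}$.

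### 2.2 The Structure of the Probability Matrix

A *model* is a triple $m=(K,Z,J)$ with $Z\in\mathcal M_{n,K}$ and $J\subseteq\{1,\dots,n\}\times\{1,\dots,K\}$. Put

$$J_{k,l}=\{i\in\mathcal N_k:\ (i,l)\in J\},\qquad\text{so that}\qquad |J|=\sum_{k,l=1}^K|J_{k,l}|.$$

Let $S_m$ be the set of all $Q\in\mathbb R^{n\times n}$ such that every block $Q^{(k,l)}$ has rank at most one and vanishes outside $J_{k,l}\times J_{l,k}$. This set is closed and invariant under multiplication by scalars. Under the sparse PABM, $P_*\in S_{m_*}$ with $m_*=(K_*,Z_*,J_*)$.

In the following lemma, $P$ need not belong to $S_m$.

**Lemma 1.** *For any model $m=(K,Z,J)$ and any $P\in\mathbb R^{n\times n}$, there is a set $\mathcal T_m$ of at most $2e^{6|J|}$ matrices, each of Frobenius norm at most one, such that*

$$\langle X,Q-P\rangle\le 5\,\|Q-P\|_F\,\max_{T\in\mathcal T_m}\langle X,T\rangle\qquad\text{for all } X\in\mathbb R^{n\times n},\ Q\in S_m. \tag{3}$$

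### 2.3 The Optimization Procedure

The estimator, together with the selected model $\hat m=(\hat K,\hat Z,\hat J)$, is any solution of

$$(\hat P,\hat m)\in\underset{m,\ Q\in S_m}{\operatorname{argmin}}\ \big\{\|A-Q\|_F^2+\mathrm{Pen}(m)\big\}. \tag{4}$$

We allow either of two ranges for $m$, and assume that the chosen range contains $m_*$:

* **(a)** all models in which every $J_{k,l}$ is nonempty;
* **(b)** all models.

This is the procedure of Noroozi et al. (2021a), written without permuting the nodes. Their first formulation requires each block to have rank exactly one and support exactly $J_{k,l}\times J_{l,k}$, which corresponds to (a). Such matrices are dense in $S_m$, so every solution of that formulation solves (4). Their second formulation is (4) with the minimization over $Q$ carried out by rank one approximation. It also makes sense for zero blocks, which is why we include (b).

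## 3. The Errors of Estimation and Clustering

### 3.1 The Penalty

The separable and the non-separable penalties of Noroozi et al. (2021a) are, respectively,

$$\mathrm{Pen}^{(s)}(m)=\sum_{k,l=1}^K\big[\beta_1h(|J_{k,l}|,n_k)+\beta_2\ln n_k\big]+\beta_2(n\ln K+\ln n), \tag{5}$$

$$\mathrm{Pen}^{(ns)}(m)=\beta_1h(|J|,nK)+\beta_2(n\ln K+3\ln n). \tag{6}$$

From now on, $\mathrm{Pen}$ is either of them. We fix $\varepsilon\in(0,1)$ and assume that

$$\beta_1\ge200/\varepsilon,\qquad\beta_2\ge25/\varepsilon. \tag{7}$$

The proof of Theorem 1 uses only the following property of the penalty.

**Lemma 2.** *Let $w(m)=\varepsilon\,\mathrm{Pen}(m)/25$. There is a nonrandom family $\mathcal F$ of models that contains every possible value of $\hat m$ and satisfies*

$$\sum_{m\in\mathcal F}e^{6|J|-w(m)}\le1. \tag{8}$$

*The same holds if $K$ is held fixed in (4).*

### 3.2 The Estimation Errors

**Theorem 1.** *Let $\hat P$ be given by (4), with penalty (5) or (6) and constants satisfying (7). Put $H_0=(1-\varepsilon)^{-1}$ and $\tilde C=25H_0/\varepsilon$. Then, for every $t>0$,*

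$$\mathbb P\Big\{n^{-2}\|\hat P-P_*\|_F^2\le n^{-2}H_0\,\mathrm{Pen}(m_*)+n^{-2}\tilde Ct\Big\}\ge1-2e^{-t}, \tag{9}$$

$$n^{-2}\,\mathbb E\|\hat P-P_*\|_F^2\le n^{-2}H_0\,\mathrm{Pen}(m_*)+2n^{-2}\tilde C. \tag{10}$$

*Both bounds remain true if the minimization in (4) is restricted to $K=K_*$.*

**Remark 1. The original constants.** Theorem 1 of Noroozi et al. (2021a) asserts (9) and (10) with $3e^{-t}$ and $3\tilde C$ in place of $2e^{-t}$ and $2\tilde C$. Its constants depend on parameters $\alpha_1,\alpha_2>0$ with $\alpha_1+8\alpha_2<1$. If we set $\varepsilon=\alpha_1+8\alpha_2$, then its $H_0$ equals ours, and its other constants satisfy

$$\beta_1>\frac{2(C_1+C_2)}{\alpha_2},\qquad\beta_2>\frac{2C_2}{\alpha_2},\qquad\tilde C>\frac{2H_0C_2}{\alpha_2},\qquad C_1\ge8C_4,\qquad C_2=12C_4.$$

Here $C_4$ is a constant such that, for centered $\eta$, the tail bound $\mathbb P(|\eta|>s)\le2e^{-s^2/2}$ implies $\mathbb Ee^{s\eta}\le e^{C_4s^2/2}$. A standard normal $\eta$ shows that $C_4\ge1$. Since $1/\alpha_2>8/\varepsilon$, the original constants obey $\beta_1>320/\varepsilon$, $\beta_2>192/\varepsilon$ and $\tilde C>192H_0/\varepsilon$. Hence Theorem 1 contains the original theorem for every choice of $\alpha_1$ and $\alpha_2$.

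### 3.3 The Clustering Errors

Suppose now that $K=K_*\ge2$ is known, and let $\hat Z$ be obtained from (4) with this $K$. Let $\Upsilon(Z_*,\delta)$ be the set of $Z\in\mathcal M_{n,K}$ that misclassify a proportion at least $\delta$ of the nodes under every relabeling of the communities. Define

$$G(Z)=\|P_*\|_F^2-\sum_{k,l=1}^K\|P_*^{(k,l)}(Z)\|_{op}^2.$$

**Theorem 2.** *Under the conditions of Theorem 1, let $\delta\in(0,1)$ be such that*

$$G(Z)>2H_0\,\mathrm{Pen}(m_*)\qquad\text{for all } Z\in\Upsilon(Z_*,\delta). \tag{11}$$

*Then, with probability at least $1-2K^{-n}$, the matrix $\hat Z$ misclassifies a proportion less than $\delta$ of the nodes.*

*If all sets $(J_*)_{k,l}$ are nonempty, then a sufficient condition for (11) is*

$$G(Z)>2H_1\,n\ln K+H_2\,h(|J_*|,nK)\qquad\text{for all } Z\in\Upsilon(Z_*,\delta), \tag{12}$$

*where $H_1=4H_0\beta_2$ and $H_2=2H_0(\beta_1+\beta_2)$.*

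**Remark 2. The original condition.** Theorem 2 of Noroozi et al. (2021a) assumes that $\Lambda^{(k,1)},\dots,\Lambda^{(k,K)}$ are linearly independent for each $k$, so all sets $(J_*)_{k,l}$ are nonempty. It also requires that, for some $\alpha_n\in(0,1/2)$ and all $Z\in\Upsilon(Z_*,\delta)$,

$$G(Z)\ge\alpha_n\sum_{k,l=1}^K\|P_*^{(k,l)}(Z)\|_{op}^2+\frac{H_1}{\alpha_n}\Big[h(|\breve J_*(Z)|,nK)+|J_*|+n\ln K\Big]+H_2\,h(|J_*|,nK),$$

where $\breve J_*(Z)$ indexes the nonzero rows of the blocks of $P_*$ under $Z$. This condition implies (12), so the original clustering theorem follows as well.

## Appendix A

### A.1 Proof of Theorem 1

**Overview.** We bound the noise on the finite sets $\mathcal T_m$ of Lemma 1, simultaneously for all models. Lemma 1 transfers this bound to $\hat P-P_*$, and the resulting term cancels against $\mathrm{Pen}(\hat m)$.

We use Theorem 2 of Hoeffding (1963): if $\xi_i$ are independent and centered, and $\xi_i$ takes values in an interval of length $c_i$, then $\mathbb P(\sum_i\xi_i>x)\le\exp(-2x^2/\sum_ic_i^2)$ for all $x>0$.

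*The random error.* Let $\Xi=A-P_*$. For a fixed matrix $T$ with $\|T\|_F\le1$,

$$\langle\Xi,T\rangle=\sum_{i<j}(T_{i,j}+T_{j,i})\,\Xi_{i,j}+\sum_iT_{i,i}\,\Xi_{i,i}.$$

Each $\Xi_{i,j}$ lies in an interval of length one, and the squared coefficients add up to at most $2$. Therefore

$$\mathbb P\{\langle\Xi,T\rangle>x\}\le e^{-x^2},\qquad x>0. \tag{A.1}$$

Take the sets $\mathcal T_m$ of Lemma 1 with $P=P_*$. They are nonrandom. Let $\Omega$ be the event that

$$\langle\Xi,T\rangle\le\sqrt{w(m)+t}\qquad\text{for all } m\in\mathcal F,\ T\in\mathcal T_m.$$

By (A.1) and Lemma 2,

$$\mathbb P(\Omega^c)\le\sum_{m\in\mathcal F}2e^{6|J|}e^{-w(m)-t}\le2e^{-t}.$$

*The bound in probability.* Put $r=\|\hat P-P_*\|_F$. The pair $(P_*,m_*)$ is feasible in (4). Comparing it with $(\hat P,\hat m)$ and expanding the square gives

$$r^2\le2\langle\Xi,\hat P-P_*\rangle+\mathrm{Pen}(m_*)-\mathrm{Pen}(\hat m). \tag{A.2}$$

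On $\Omega$, Lemma 1 yields

$$2\langle\Xi,\hat P-P_*\rangle\le10\,r\sqrt{w(\hat m)+t}\le\varepsilon r^2+\frac{25}{\varepsilon}\big(w(\hat m)+t\big)=\varepsilon r^2+\mathrm{Pen}(\hat m)+\frac{25t}{\varepsilon}.$$

Substituting this into (A.2), we get $(1-\varepsilon)r^2\le\mathrm{Pen}(m_*)+25t/\varepsilon$, which proves (9).

*The bound in expectation.* Integrating (9) gives

$$\mathbb E\big[r^2-H_0\,\mathrm{Pen}(m_*)\big]\le\tilde C\int_0^\infty2e^{-t}\,dt=2\tilde C,$$

which is (10). The argument is unchanged if (4) is restricted to $K=K_*$. ∎

### A.2 Proof of Theorem 2

The squared Frobenius distance from a matrix $Y$ to the matrices of rank at most one is $\|Y\|_F^2-\|Y\|_{op}^2$. Every block of $\hat P$ under $\hat Z$ has rank at most one, so $G(\hat Z)\le\|\hat P-P_*\|_F^2$.

Apply (9) with $t=n\ln K$, and note that $\tilde Ct\le H_0\beta_2\,n\ln K\le H_0\,\mathrm{Pen}(m_*)$. With probability at least $1-2K^{-n}$, we obtain $G(\hat Z)\le2H_0\,\mathrm{Pen}(m_*)$. Then (11) gives $\hat Z\notin\Upsilon(Z_*,\delta)$.

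For the last assertion, write $J=J_*$. Since $J_{k,l}$ is nonempty, $\ln n_k\le h(|J_{k,l}|,n_k)$. Concavity of the logarithm gives $\sum_{k,l}h(|J_{k,l}|,n_k)\le h(|J|,nK)$. Also, $\ln n\le n\ln K$. Hence both penalties satisfy

$$\mathrm{Pen}(m_*)\le(\beta_1+\beta_2)\,h(|J_*|,nK)+4\beta_2\,n\ln K,$$

and (12) implies (11). ∎

### A.3 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.**

*A bilinear parametrization.* On the $|J|$-dimensional space of $n\times K$ matrices supported in $J$, consider the norm

$$\|U\|_\diamond=\Big(\sum_{k,l=1}^K\|U^{(k,l)}\|^4\Big)^{1/4},$$

and let $B$ be its closed unit ball. Let $U\diamond V\in S_m$ be the matrix with blocks $U^{(k,l)}[V^{(l,k)}]^T$. This product is bilinear, and

$$\{U\diamond V:\ U,V\in B\}=\{D\in S_m:\ \|D\|_F\le1\}. \tag{A.3}$$

Indeed, the Cauchy–Schwarz inequality gives

$$\|U\diamond V\|_F^2=\sum_{k,l}\|U^{(k,l)}\|^2\,\|V^{(l,k)}\|^2\le\|U\|_\diamond^2\,\|V\|_\diamond^2.$$

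Conversely, write each block of $D\in S_m$ as a product of two vectors of equal length, supported in $J_{k,l}$ and $J_{l,k}$. This gives $D=U\diamond V$ with $\|U\|_\diamond^4=\|V\|_\diamond^4=\|D\|_F^2$.

*The set $\mathcal T_m$.* Let $B_0$ be a maximal subset of $B$ whose points are more than $1/8$ apart in $\|\cdot\|_\diamond$. Every point of $B$ is within $1/8$ of $B_0$. The balls of radius $1/16$ around the points of $B_0$ are disjoint and lie in $\frac{17}{16}B$, so a comparison of volumes gives $|B_0|\le17^{|J|}$.

Let $Q_0$ be a point of $S_m$ nearest to $P$ in the Frobenius norm. Put $T_0=(Q_0-P)/\|Q_0-P\|_F$, with $T_0=0$ if $Q_0=P$, and define

$$\mathcal T_m=\{U\diamond V:\ U,V\in B_0\}\cup\{T_0\}.$$

This set has at most $289^{|J|}+1\le2e^{6|J|}$ elements, all of Frobenius norm at most one.

*The inequality.* Fix $X$, and put

$$x=\max_{T\in\mathcal T_m}\langle X,T\rangle,\qquad M=\max_{U,V\in B}\langle X,U\diamond V\rangle\ge0.$$

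For $U,V\in B$, choose $U',V'\in B_0$ within $1/8$ of them. The identity

$$U\diamond V=U'\diamond V'+(U-U')\diamond V+U'\diamond(V-V')$$

shows that $M\le x+M/8+M/8$. Thus $M\le4x/3$, and in particular $x\ge0$. By (A.3),

$$\langle X,D\rangle\le\tfrac43\,x\,\|D\|_F\qquad\text{for all } D\in S_m. \tag{A.4}$$

Now let $Q\in S_m$ and $r=\|Q-P\|_F$. By the choice of $Q_0$, we have $\|Q_0-P\|_F\le r$, and hence $\|Q-Q_0\|_F\le2r$. Each block of $Q-Q_0$ has rank at most two and vanishes outside $J_{k,l}\times J_{l,k}$. Taking singular value decompositions on these rectangles, we write

$$Q-Q_0=D_1+D_2,\qquad D_1,D_2\in S_m,\qquad\langle D_1,D_2\rangle=0.$$

Then $\|D_1\|_F+\|D_2\|_F\le\sqrt2\,\|Q-Q_0\|_F\le2\sqrt2\,r$, and (A.4) gives

$$\langle X,Q-P\rangle=\langle X,D_1\rangle+\langle X,D_2\rangle+\|Q_0-P\|_F\,\langle X,T_0\rangle\le\Big(\frac{8\sqrt2}{3}+1\Big)rx\le5rx.\qquad∎$$

**Proof of Lemma 2.** There are at most $n$ values of $K$, and at most $K^n$ matrices $Z$ for each of them. It therefore suffices to bound the sum over $J$, for fixed $K$ and $Z$, by $n^{-1}K^{-n}$.

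As $I$ runs over the nonempty subsets of a set of size $N$,

$$\sum_{I\ne\emptyset}e^{6|I|-8h(|I|,N)}\le\sum_{j=1}^Ne^{6j-7h(j,N)}\le\sum_{j\ge1}e^{-j}<1. \tag{A.5}$$

Including the empty set adds $1$ to this sum.

*The non-separable penalty.* By (6) and (7), $w(m)\ge8h(|J|,nK)+n\ln K+3\ln n$. By (A.5), the sum over $J$ is at most $2n^{-3}K^{-n}\le n^{-1}K^{-n}$. So we may take $\mathcal F$ to be the whole range of $m$.

*The separable penalty.* By (5) and (7), the sum over $J$ is at most

$$n^{-1}K^{-n}\prod_{k,l=1}^K\Big(\frac1{n_k}\sum_{J_{k,l}}e^{6|J_{k,l}|-8h(|J_{k,l}|,n_k)}\Big).$$

In case (a), every factor of the product is at most $1$ by (A.5), and $\mathcal F$ is again the whole range. In case (b), every factor is at most $2/n_k$, so only communities with a single node need attention.

Suppose, in case (b), that a solution of (4) has $n_k=1$ and $\hat J_{k,l}\ne\emptyset$. Put $j=\max(1,|\hat J_{l,k}|)$. Replace $\hat J_{k,l}$ and $\hat J_{l,k}$ by empty sets, and the blocks $(k,l)$ and $(l,k)$ of $\hat P$ by zero. At most $2j$ entries change. Since $A$ is binary, $\|A-\hat P\|_F^2$ increases by at most $2j$, while the penalty decreases by at least $\beta_1j>2j$. This contradicts minimality.

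We may therefore let $\mathcal F$ consist of the models with $J_{k,l}=\emptyset$ whenever $n_k=1$, and the corresponding factors then equal $1$. The replacement does not change $K$, so the argument also applies when $K$ is fixed. ∎
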